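# On the Cost of Explicit Latent Variables in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sum node of a sum-product network (SPN) hides a latent variable (LV). Peharz, Gens, Pernkopf and Domingos make these LVs explicit by *augmentation*, which supplies a twin sum for each LV that a sample fails to visit, and which can square the size of the network. We ask how much of this growth is necessary, and whether another treatment of the unvisited LVs would be cheaper. For any complete and decomposable SPN of size $s$ with $n$ sums and univariate leaves, structured or not, we represent the augmented distribution in size $O(s\,\alpha(s,n))$, where $\alpha$ is the inverse Ackermann function. For SPNs over $d$ variables in the usual alternating form, the size is linear once $s\ge d\log^2 d$. In general the factor $\alpha(s,n)$ cannot be removed, and twin sums are not its cause. It is necessary under every weight-independent rule for assigning the unvisited LVs, however correlated or context-dependent, even if probabilities may be wrong by any prescribed factor.

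## 1 Introduction

Sum-product networks [2] represent a distribution by a circuit and answer marginal queries in time proportional to its size. They are also latent variable models. For a single mixture, passing from the first view to the second is cheap. One multiplies each component by an indicator variable (IV) of a new variable $Z$,

$$\sum_k w_k\,p_k(\mathbf X)\quad\longrightarrow\quad\sum_k w_k\,\lambda_{Z=k}\,p_k(\mathbf X),$$

and can then observe, query or maximize $Z$ like any other variable.

In a deep SPN, a sample passes through only some of the sums, and the weights say nothing about the LVs of the others. Peharz et al. [1] identified this gap and closed it with *twin sums*, which give each unvisited LV a default distribution. They showed that their algorithm can produce a network of quadratic size, and proposed it chiefly as a theoretical device.

That bound concerns one algorithm for one way of closing the gap. We ask what it costs to make the LVs explicit when both may be chosen freely. The answer is $\Theta(s\,\alpha(s,n))$, and it has two parts.

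First, the augmented distribution always has a near-linear SPN (Theorem 1). The construction gives nodes *more* LVs than they appear to need, and uses the model variables to decide which child of a product receives which. The twins missing at an edge then form an interval in one fixed list, even if the SPN has no common variable tree.

Second, no fixed treatment of the unvisited LVs does better in the worst case (Theorem 2). There is no single hard distribution to examine here, since the unvisited LVs could be correlated, or could store information that helps the network. We show that, for suitable weights, they still betray a random half of the positions that were skipped. Producing these halves is as expensive as producing the whole intervals.

The rest of this section fixes notation and reviews earlier work. Section 2 gives the construction, Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the Appendix.

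### 1.1 Background and Notation

An SPN $\mathcal S$ over random variables (RVs) $\mathbf X$ is a rooted acyclic graph of sums, products and leaf distributions. The scope $\mathbf{sc}(\mathsf N)$ of a node is the set of RVs in the leaves below it. All SPNs here are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). A sum $\mathsf S$ has children $\mathsf C^k_{\mathsf S}$, with non-negative weights $w_{\mathsf S,k}$ adding up to one.

Leaves are univariate, and leaves over finite-state RVs are IVs. Multivariate leaves are discussed after Theorem 1. The size $s=|\mathcal S|$ counts nodes and edges. We write $n\ge1$ for the number of sums and $d=|\mathbf X|$ for the number of model RVs.

The LV $Z_{\mathsf S}$ has one state per child of $\mathsf S$, and $\mathbf Z$ is the set of all LVs. An assignment $\mathbf z$ defines an *induced tree* $\tau(\mathbf z)$: starting from the root, follow all edges of each product and edge $z_{\mathsf S}$ of each sum. Nodes of this tree are *visited*. The weight $w(\tau)$ of an induced tree is the product of its sum-weights, and $p_\tau(\mathbf x)$ is the product of its leaves.

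Given normalized twin-weights $\bar w$, the twin of $\mathsf S$ is $\bar{\mathsf S}=\sum_k\bar w_{\mathsf S,k}\lambda_{Z_{\mathsf S}=k}$. The *augmented SPN* $\mathbf{aug}(\mathcal S)$ of [1] inserts a product on each edge $\mathsf S\to\mathsf C^k_{\mathsf S}$. This product multiplies the child by $\lambda_{Z_{\mathsf S}=k}$ and by the twins of all sums that are proper descendants of $\mathsf S$ but are not reachable from $\mathsf C^k_{\mathsf S}$.

**Proposition 1.** *The augmented SPN computes*

$$w(\tau(\mathbf z))\;p_{\tau(\mathbf z)}(\mathbf x)\prod_{\mathsf S\notin\tau(\mathbf z)}\bar w_{\mathsf S,z_{\mathsf S}}.\tag{1}$$

Following [11], let $A_1(j)=2^j$, and for $i,j\ge2$ let $A_i(1)=A_{i-1}(2)$ and $A_i(j)=A_{i-1}(A_i(j-1))$. For $s\ge n$, set

$$\alpha(s,n)=\min\{i\ge1: A_i(\lfloor s/n\rfloor)>\log_2 n\}.$$

This function is non-decreasing in $n$. It is unbounded when $s=O(n)$, and bounded when, for instance, $s\ge n\log\log n$.

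A *union circuit* starts from the empty set and the singletons of a ground set. Each *gate* forms the union of two sets that are already available. We use the following result of Yao [9] and Chazelle and Rosenberg [10], specialized to the free commutative semigroup.

**Range-sum theorem.** *For $m\ge q$, any $m$ intervals of $\{1,\dots,q\}$ are computed by a union circuit with $O(m\,\alpha(m,q))$ gates, each joining two disjoint sets.*

The circuit can be found within the same time bound [8].

### 1.2 Related Work

The LV reading of SPNs goes back to [2]. Zhao et al. [3] represent SPNs by Bayesian networks with independent LVs, which corresponds to the twin-weights $\bar w=w$. Butz et al. [4] reduce the number of LVs by grouping sums. Explicit LVs are now also used in practice, for distillation [5] and for restructuring [6]. These two works attach one LV to a scope, and their independence results assume that this scope does not partially overlap any other. No twins are needed in their constructions.

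Making an incomplete circuit complete is called *smoothing*, and the general algorithm is quadratic [7]. The closest earlier work is by Shih et al. [8]. They use the range-sum theorem to smooth *structured* circuits, whose products follow a common variable tree, with inverse-Ackermann overhead. We take the use of range sums from them. Their method can be applied to the augmentation of a structured SPN, but it obtains its intervals from the variable tree. Theorem 1 finds intervals when there is no such tree.

The lower bound in [8] concerns a prescribed function and algorithms that retain the input circuit. Theorem 2 leaves both the network and the distribution of the unvisited LVs open. Its combinatorial core, Lemma 1, adapts the double recursion of [10] from intervals to arbitrary subsets of intervals. Lemma 2 combines two classical ideas: extremal terms of monotone circuits [14], and the backward pass [12], [13]. The random priorities behind Proposition 2 are familiar from [15].

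## 2 Compact Augmentation

The quadratic example in [1] is a chain of sums. The twins missing at its edges form suffixes of the chain, so they can be shared. This suggests listing all sums in topological order and giving each node the LVs of all later sums. Products defeat this plan, because two children would claim the same LVs. We need a way of dividing the LVs that is consistent across all products, and the model RVs provide one.

### 2.1 Anchors and Levels

**Definition 1 (Anchor, Level).** Fix an ordering of $\mathbf X$. The *anchor* $a(\mathsf N)$ of a node is the first RV in its scope. The *height* of a sum $\mathsf S$ is the largest number of sums with anchor $a(\mathsf S)$ on a directed path starting at $\mathsf S$. A *level* is a non-empty class of sums with equal anchor and equal height.

Let $q\le n$ be the number of levels. Number them so that the levels with anchor $X$ form an interval $B_X=[l_X,r_X]$, in order of decreasing height. If there are no such levels, take $r_X=l_X-1$. Give each node a position:

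- For a sum, $\pi(\mathsf S)$ is the number of its level.
- For a leaf, $\pi(\mathsf D)=r_{a(\mathsf D)}+1$.
- For a product, $\pi(\mathsf P)$ is the position of the unique child whose scope contains $a(\mathsf P)$.

Node $\mathsf N$ will carry the LVs of the levels

$$\Lambda(\mathsf N)=[\pi(\mathsf N),r_{a(\mathsf N)}]\;\cup\bigcup_{X\in\mathbf{sc}(\mathsf N)\setminus\{a(\mathsf N)\}}B_X.\tag{2}$$

Many of these LVs may belong to sums that cannot be reached from $\mathsf N$. In return, the node carries at most one block $B_X$ in part.

For an interval $I$ of levels, let $\bar{\mathsf L}_I$ be the product of the twins of all sums in these levels. Let $\bar{\mathsf L}^{-\mathsf S}$ be the product of the twins of the other sums in the level of $\mathsf S$. Empty products are omitted. The construction is shown in Fig. 1.

> **procedure** AnchoredAugment($\mathcal S$)
>
> Process the nodes with children before parents.
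>
> 1. For a leaf, set $\mathsf D'=\mathsf D$.
> 2. For a sum with children $\mathsf C_k$, set
> $$\mathsf S'=\sum_k w_{\mathsf S,k}\;\lambda_{Z_{\mathsf S}=k}\;\bar{\mathsf L}^{-\mathsf S}\;\bar{\mathsf L}_{[\pi(\mathsf S)+1,\;\pi(\mathsf C_k)-1]}\;\mathsf C_k'.$$
> 3. For a product with children $\mathsf C_j$, where the scope of $\mathsf C_1$ contains the anchor, set
> $$\mathsf P'=\mathsf C_1'\prod_{j\ge2}\bar{\mathsf L}_{[l_{a(\mathsf C_j)},\;\pi(\mathsf C_j)-1]}\;\mathsf C_j'.$$
>
> Build all required $\bar{\mathsf L}_I$ together by the range-sum theorem, and return the copy of the root.

*Fig. 1. Augmentation using anchors.*

**Theorem 1.** *For every SPN $\mathcal S$, every ordering of $\mathbf X$ and all twin-weights, AnchoredAugment returns a complete and decomposable SPN that computes the same distribution as $\mathbf{aug}(\mathcal S)$. Its size and construction time are*

$$O(s\,\alpha(s,q))\subseteq O(s\,\alpha(s,n)).$$

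*Its graph does not depend on the weights. Its only sums are the original sums and their twins, with unchanged weights.*

The children of each sum carry different IVs of one LV, so the network is also *selective*: at most one child of a sum is non-zero on any complete assignment. The Viterbi algorithm, which is correct for selective SPNs [1, Theorem 2], and the differential approach [13] therefore apply directly. They give MPE solutions and all LV posteriors in near-linear time, for any twin-weights and any evidence on $\mathbf X$ and $\mathbf Z$.

A multivariate leaf is handled by multiplying it by $\bar{\mathsf L}_{B_X}$ for each $X$ in its scope other than the anchor. Theorem 1 then holds if each leaf contributes the size of its scope to $s$.

### 2.2 Networks with Linear Augmentation

Consider the full rectangle architecture of [2] on an $\ell\times\ell$ image, with a constant number of sums per rectangle. It is not structured, and it has $n=\Theta(\ell^4)$ and $s=\Theta(\ell^5)$. For a constant fraction of its cuts, $\Theta(\ell^4)$ sub-rectangles straddle the cut and need twins. Hence $\mathbf{aug}(\mathcal S)$ has size $\Theta(\ell^9)$, whereas Theorem 1 gives $\Theta(\ell^5)$.

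This example benefits from having many edges per sum. A good ordering of $\mathbf X$ makes that unnecessary. Call an SPN *strict* if no directed path contains two sums of equal scope. This holds in the usual alternating form, where every child of a sum is a leaf or a product with at least two children.

**Proposition 2.** *Let $\mathcal S$ be strict and let $M=d(1+\ln d)$. For a uniformly random ordering of $\mathbf X$,*

$$\mathbb E[q]\le M\bigl(1+\ln(1+n/M)\bigr).$$

*Consequently, if $s\ge d\log_2^2d$, the augmented distribution has an SPN of size $O(s)$.*

## 3 Lower Bounds for Arbitrary Completions

Twin sums draw the unvisited LVs independently of each other and of the context. The LV interpretation does not require this.

**Definition 2 (Completion Rule).** A *completion rule* for an SPN graph assigns to every induced tree $\tau$ a distribution $\kappa(\cdot\mid\tau)$ on $\{\mathbf z:\tau(\mathbf z)=\tau\}$. For given sum-weights, it defines the model

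$$p_\kappa(\mathbf x,\mathbf z)=w(\tau(\mathbf z))\;p_{\tau(\mathbf z)}(\mathbf x)\;\kappa(\mathbf z\mid\tau(\mathbf z)).$$

For fixed weights, this describes every joint distribution that gives each induced tree its probability $w(\tau)$ and, given $\mathbf z$, draws $\mathbf X$ from the leaves of $\tau(\mathbf z)$. By (1), fixed twin-weights are a special case. A rule belongs to the graph and stays fixed as the sum-weights change, just as the twin-weights do in the EM algorithm of [1].

**Theorem 2.** *There is a constant $c>0$ such that for all $s\ge n\ge1$, some SPN graph over one binary RV, with at most $n$ sums and size $O(s)$, has the following property. For every completion rule $\kappa$ and every $\Gamma\ge1$, there are positive sum-weights for which any SPN $\mathcal T$ with LV marginal*

$$p_\kappa(\mathbf z)/\Gamma\;\le\;\mathcal T(\mathbf z)\;\le\;\Gamma\,p_\kappa(\mathbf z)\qquad\text{for all }\mathbf z$$

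*has size at least $c\,s\,\alpha(s,n)$.*

The network $\mathcal T$ may be chosen after the weights and need not resemble the original graph. Twin sums, implemented as in Fig. 1, are therefore worst-case optimal among all completion rules, up to a constant factor.

### 3.1 Subsets of Intervals

The hard graph is a chain with jumps, where each jump leaves an interval of sums unvisited. We cannot control what the rule writes in that interval, so we need a bound that survives when only part of it is recognizable.

A *query system* consists of linearly ordered *points*, some of which are *starts*, and a family of *queries*. Query $e$ has a set $W_e$ of points, called its *witnesses*, the first of which is a start. Let $I_e$ be the smallest interval of points containing $W_e$. Write $x^+=\max(x,0)$.

**Lemma 1.** *For all $k,t\ge0$ there is a query system $\Sigma(k,t)$ with the following properties.*

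1. *Every query has $k+1$ witnesses, and every start is the first witness of exactly $t$ queries.*
2. *At least half of the points are starts. For $t\ge1$, there are at most $A_{k+3}(t)$ starts.*
3. *For any sets $J_e\subseteq I_e$, a union circuit computing all $J_e$ has at least $\sum_e(|J_e\cap W_e|-1)^+$ gates.*

### 3.2 From SPNs to Union Circuits

Let $\mathcal T$ be an SPN over finite-state RVs, and let $\varphi(\mathbf y)=\prod_V\varphi_V(y_V)$ be a positive product function. An assignment $\mathbf y^*$ *dominates* the event $V=v$ if $y^*_V=v$, $\mathcal T(\mathbf y^*)>0$, and

$$\mathcal T(\mathbf y^*)\varphi(\mathbf y^*)>2^{|\mathcal T|}\,\mathcal T(\mathbf y)\varphi(\mathbf y)$$

for every other $\mathbf y$ with $y_V=v$. Suppose that some states of some RVs are *marked*. Let $J(\mathbf y)$ be the set of RVs that $\mathbf y$ puts in a marked state.

**Lemma 2.** *Fix $\varphi$ and the marked states. Suppose that for each index $e$, the assignment $\mathbf y_e$ dominates an event $V_e=v_e$, where the state $v_e$ is unmarked. Then one union circuit with at most $2|\mathcal T|$ gates computes all the sets $J(\mathbf y_e)$.*

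To prove Theorem 2, we give each point of the chain two equivalent states and let the weights strongly prefer one of them, chosen at random. The other state is marked. The rule does not know the preferences at the skipped points, so it marks each witness with probability one half. The two lemmas then give the bound.

The weights used in this argument are very close to zero or one. For positive twin-weights, including the uniform choice and $\bar w=w$, this is not needed.

**Proposition 3.** *For all $s\ge n\ge1$ there is an SPN graph over one binary RV, with at most $n$ sums and size $O(s)$, such that for all positive sum-weights and positive twin-weights, every SPN with the support of (1) has size $\Omega(s\,\alpha(s,n))$.*

## 4 Conclusion

The LVs of any complete and decomposable SPN can be made explicit with inverse-Ackermann overhead. For strict SPNs of size at least $d\log^2d$, the overhead is constant. In the worst case, no fixed completion rule improves on twin sums.

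Two cases are not settled here. Our hard graphs stack sums of equal scope, and we do not know whether *every* strict SPN has a linear augmentation. Also, apart from the twin-weights of Proposition 3, our lower bounds do not cover rules that are redesigned for each setting of the sum-weights.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We show by induction that each original node computes (1) for the sub-SPN rooted at it. This is clear for leaves.

The children of a product have disjoint non-empty scopes, so no sum is reachable from two of them. Their expressions therefore multiply to the required one.

At a sum $\mathsf S$, only the term $k=z_{\mathsf S}$ survives. It contributes $w_{\mathsf S,k}$, the expression for $\mathsf C^k_{\mathsf S}$, and one twin-weight for each remaining sum below $\mathsf S$. None of these remaining sums is visited. ∎

### A.2 Proof of Theorem 1

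We identify a set of levels with the set of sums in them. Let $\tau_{\mathsf N}$ be the tree induced by $\mathbf z$ from node $\mathsf N$. We prove three statements by induction:

(a) Every sum reachable from $\mathsf N$ lies in $\Lambda(\mathsf N)$.

(b) The network below $\mathsf N'$ is complete and decomposable, with scope $\mathbf{sc}(\mathsf N)\cup\{Z_{\mathsf S}:\mathsf S\in\Lambda(\mathsf N)\}$.

(c) $\mathsf N'$ computes $w(\tau_{\mathsf N})\,p_{\tau_{\mathsf N}}(\mathbf x)\prod_{\mathsf S\in\Lambda(\mathsf N)\setminus\tau_{\mathsf N}}\bar w_{\mathsf S,z_{\mathsf S}}$.

*Leaves.* Here $\Lambda(\mathsf D)=\emptyset$, and all three statements hold.

*Sums.* By completeness, a child $\mathsf C_k$ of $\mathsf S$ has the same scope as $\mathsf S$, and hence the same anchor $X$. Its position is either $r_X+1$ or the level of a proper descendant of $\mathsf S$ with anchor $X$. Such a descendant has smaller height, so $\pi(\mathsf C_k)>\pi(\mathsf S)$ in both cases. By (2),

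$$\Lambda(\mathsf S)=\{\pi(\mathsf S)\}\;\sqcup\;[\pi(\mathsf S)+1,\pi(\mathsf C_k)-1]\;\sqcup\;\Lambda(\mathsf C_k).$$

This gives (a). It also shows that the factors in each term of step 2 have disjoint scopes, whose union does not depend on $k$. This gives (b).

Only the term $k=z_{\mathsf S}$ survives. By (a) for $\mathsf C_k$, the only visited sum in the first two parts of the partition is $\mathsf S$. Step 2 supplies its sum-weight and the twin-weights of the others, which gives (c).

*Products.* The scopes of the children partition $\mathbf{sc}(\mathsf P)$, and $\mathsf P$ has the anchor and position of $\mathsf C_1$. Hence

$$\Lambda(\mathsf P)=\Lambda(\mathsf C_1)\;\sqcup\;\bigsqcup_{j\ge2}\Bigl([l_{a(\mathsf C_j)},\pi(\mathsf C_j)-1]\sqcup\Lambda(\mathsf C_j)\Bigr).$$

This gives (a) and (b). By (a) for the children, the added intervals contain no visited sum, which gives (c).

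*The root.* Let $X$ be the first RV of the ordering. Starting at the root, follow the child containing $X$ through products until a sum or a leaf is reached. Every sum with anchor $X$ is reachable from that node. So either this node is a sum of maximal height for $X$, or $B_X$ is empty. In both cases the root has position $l_X$, and its set $\Lambda$ contains all levels. Statement (c) is then (1).

*Size and time.* The IVs and twins have total size $O(s)$. Prefix and suffix products within each level provide the product of each level and all $\bar{\mathsf L}^{-\mathsf S}$, in size $O(n)$.

Steps 2 and 3 add a constant number of nodes and edges, and request at most one interval, per original edge. The range-sum theorem provides these intervals with $O(s\,\alpha(s,q))$ disjoint unions. Each union becomes a decomposable product.

Anchors are computed in one upward pass, as minima over the children. So are heights and positions, because a path between two nodes with equal anchors contains only nodes with that anchor. The scopes themselves are never needed. The time bound follows from the constructive form of the range-sum theorem. The remaining claims can be read off Fig. 1. ∎

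### A.3 Proof of Proposition 2

In a strict SPN, the sums on a path have different scope sizes. The number of levels with anchor $X$ is the largest height of a sum with that anchor. Thus $q$ is at most the number of distinct pairs $(a(\mathsf S),|\mathbf{sc}(\mathsf S)|)$.

Generate the ordering by sorting independent exponential variables $\rho_X$ of mean one, smallest first. Fix $K>0$, and call a pair $(X,j)$ with $1\le j\le d$ *regular* if $j\rho_X\le K$. This has probability at most $K/j$, so the expected number of regular pairs is at most $KM$.

The minimum of $j$ of these exponential variables exceeds $K/j$ with probability $\exp(-K)$. So each sum has an irregular pair with probability $\exp(-K)$, and

$$\mathbb E[q]\le KM+n\exp(-K).$$

Taking $K=\ln(1+n/M)$ proves the first claim.

Now let $s\ge d\log_2^2d$ and $R=s/M$. If $s\le d^2$, then $R=\Omega(\log d)=\Omega(\log s)$. Otherwise $R\ge\sqrt s/(1+\ln s)$, so again $R=\Omega(\log s)$. Since $n\le s$, some ordering satisfies

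$$\frac sq\ge\frac R{1+\ln(1+R)}=\Omega\Bigl(\frac{\log s}{\log\log s}\Bigr).$$

For this ordering $\alpha(s,q)=O(1)$, and Theorem 1 applies. ∎

### A.4 Proof of Lemma 1

*Construction.* If $k=0$ or $t=0$, take four points, all of them starts. For $t=0$ there are no queries. For $k=0$, each point is the only witness of $t$ queries. Property 3 is trivial in both cases.

For $k,t\ge1$, let $\Sigma(k,t-1)$ have $b$ starts. Begin with $\Sigma(k-1,b)$ and call its points *old*. Immediately before each of its starts $y$, insert a copy of $\Sigma(k,t-1)$.

Match the $b$ old queries beginning at $y$ bijectively with the $b$ starts of that copy. Add to each such query its matched start as a new first witness. Call these queries *long*, and the queries of the copies *short*. The starts of $\Sigma(k,t)$ are the starts of the copies. Each of them begins $t-1$ short queries and one long query, so property 1 holds.

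*Property 2.* Let $b(k,t)$ be the number of starts and $\gamma(k,t)$ the ratio of points to starts. With $b=b(k,t-1)$,

$$b(k,t)=b\cdot b(k-1,b),\qquad \gamma(k,t)=\gamma(k,t-1)+\gamma(k-1,b)/b.$$

All systems have at least four starts, so $b\ge4^t$. Induction on $k$ gives $\gamma(k,t)\le1+2\sum_{j\ge1}4^{-j}<2$.

We use the elementary inequalities $A_i(j)\ge2^j$, $A_i(j+1)\ge2A_i(j)$ and $A_{i+1}(j)\ge A_i(j+1)$. We claim that $b(k,t)\le A_{k+1}(2t+2)$. This is clear in the base cases. For the inductive step, put $x=A_{k+1}(2t)$, so that $x\ge b\ge4$. Then

$$b(k,t)\le x\,A_k(2x+2)\le A_k(3x+2)\le A_k(A_k(x))=A_{k+1}(2t+2).$$

For $t\ge1$ we have $A_{k+2}(t)\ge2^{t+1}\ge2t+2$. Therefore

$$b(k,t)\le A_{k+1}(A_{k+2}(t))=A_{k+2}(t+1)\le A_{k+3}(t).$$

*Property 3.* Consider a union circuit for the sets $J_e$, and let $O$ be the set of old points. We count three disjoint classes of gates.

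A gate is *local* if its set is non-empty and lies within one copy. The local gates of a copy form a union circuit for the sets of its short queries. By induction, there are at least

$$\sum_{e\text{ short}}(|J_e\cap W_e|-1)^+$$

local gates.

A gate is *global* if both of its inputs meet $O$. Intersect all sets of the circuit with $O$. Every gate that is not global then repeats one of its inputs and can be removed. What remains computes $J_e\cap O$ for every long query, and this set lies in the query's interval in $\Sigma(k-1,b)$. By induction, there are at least

$$\sum_{e\text{ long}}(|J_e\cap W_e\cap O|-1)^+$$

global gates.

Finally, let $e$ be a long query such that $J_e$ contains both its new witness $p$ and an old witness. Follow a path in the circuit from $\{p\}$ to $J_e$, and take the first gate on it that meets $O$. This gate is not local. It is not global either, since its input on the path misses $O$. Its set contains $p$ and lies in $I_e$, so its minimum is $p$. Different long queries have different new witnesses, and thus yield different gates.

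These are exactly the long queries for which $(|J_e\cap W_e|-1)^+$ exceeds $(|J_e\cap W_e\cap O|-1)^+$, and the excess is one. Adding the three counts proves property 3. ∎

### A.5 Proof of Lemma 2

An induced tree $\tau$ of $\mathcal T$ contains exactly one IV of each RV, and so determines an assignment $\mathbf y(\tau)$. Its *score* is $w(\tau)\varphi(\mathbf y(\tau))$. The value $\mathcal T(\mathbf y)\varphi(\mathbf y)$ is the sum of the scores of the trees with assignment $\mathbf y$, and there are at most $2^{|\mathcal T|}$ trees. By domination, every tree of maximal score subject to $V_e=v_e$ has assignment $\mathbf y_e$.

Split the products so that each has at most two children. This preserves assignments and scores, and leaves at most $|\mathcal T|$ nodes.

In an upward pass, choose for each node $\mathsf N$ an induced tree of maximal score rooted at $\mathsf N$. Let $\mathrm{in}(\mathsf N)$ be its set of marked RVs. At a leaf, this set has at most one element. At a sum, we reuse the tree chosen for a best child. At a product, we combine the trees chosen for the children. Each node thus needs at most one union.

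A *context* of $\mathsf N$ is a path from the root to $\mathsf N$, together with an induced tree for each child that branches off the path at a product. By completeness and decomposability, it assigns exactly the RVs outside $\mathbf{sc}(\mathsf N)$. The full trees containing $\mathsf N$ are precisely the combinations of a context with a tree rooted at $\mathsf N$, and the scores of the two parts multiply.

In a downward pass, choose for each node a context of maximal score, and let $\mathrm{out}(\mathsf N)$ be its set of marked RVs. At the root this set is empty. Elsewhere, a best context is obtained from the chosen context of a best parent $\mathsf F$. If $\mathsf F$ is a binary product, we add the chosen tree of its other child $\mathsf C$. So $\mathrm{out}(\mathsf N)$ is $\mathrm{out}(\mathsf F)$ or $\mathrm{out}(\mathsf F)\cup\mathrm{in}(\mathsf C)$, which again needs at most one union.

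Some best tree subject to $V_e=v_e$ consists of a leaf $\mathsf D=\lambda_{V_e=v_e}$ and its chosen context. Since $v_e$ is unmarked, $J(\mathbf y_e)=\mathrm{out}(\mathsf D)$. ∎

### A.6 Proof of Theorem 2

Write $\alpha=\alpha(s,n)$. If $\alpha\le6$, take one sum whose $s$ children are unary products above a common leaf. With positive weights, $\mathcal T$ needs $s$ different IVs, which suffices. Assume from now on that $\alpha\ge7$.

*The graph.* Put $t=\lfloor s/n\rfloor$ and $k=\alpha-4$. By Lemma 1 and the definition of $\alpha$, the system $\Sigma(k,t)$ has at most $A_{\alpha-1}(t)\le\log_2n\le n/6$ starts. Place copies of it side by side, with between $n/6$ and $n/3$ starts in total. The number of queries is then $m\ge s/12$. Property 3 of Lemma 1 still holds, because gates lying within different copies are distinct.

Form a chain with one *point sum* for each point, in order. Insert a *launch sum* immediately before each start, and end the chain with the leaf $\lambda_{X=1}$.

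- A point sum has two states, $1$ and $2$. Both lead to the next node of the chain.
- A launch sum has a state $0$, leading to the next node. It also has a state $e$ for each query $e$ beginning at its start. This state, *jump $e$*, leads to the node following the last point of $I_e$.

Put a unary product on each edge, so that the children of a sum are distinct. The graph has at most $n$ sums and size $O(s)$. The point sums skipped by jump $e$ are exactly those of $I_e$. Let $U_e$ be the LV of the launch sum offering this jump.

*The weights.* Choose a preferred state $r_v\in\{1,2\}$ for each point $v$. Give it weight $1-\varepsilon^2$ and give the other state weight $\varepsilon^2$. Mark the non-preferred states of the point sums, and no other states. Give each jump weight $\varepsilon$, and each state $0$ weight $1-t\varepsilon$. We first fix $\mathbf r$, and then $\varepsilon$.

*Choice of $\mathbf r$.* Order the assignments $\mathbf z$ lexicographically. Compare the launch LVs first, from left to right, with state $0$ smallest. Then compare the point LVs, with $1$ before $2$. This order does not depend on $\mathbf r$.

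Let $\tau_e$ be the induced tree that takes jump $e$, takes no other jump, and uses the preferred state at each visited point. Call $\mathbf z$ *simple* if $\kappa(\mathbf z\mid\tau_f)>0$ for some query $f$. Let $\mathbf z_e$ be the first assignment in the support of $\kappa(\cdot\mid\tau_e)$.

Then $\mathbf z_e$ is also the first simple assignment with $U_e=e$. Indeed, a simple assignment with $U_e=e$ and tree $\tau_f\ne\tau_e$ must skip the launch of $e$, so it has a non-zero state at an earlier launch. In $\mathbf z_e$, all earlier launches are visited and have state $0$.

Let $J_e$ be the set of points marked in $\mathbf z_e$. Visited points are unmarked, so $J_e\subseteq I_e$.

Now draw $\mathbf r$ uniformly at random. The tree $\tau_e$, and hence $\mathbf z_e$, depends only on the $r_v$ with $v\notin I_e$. Each witness of $e$ therefore lies in $J_e$ with probability $1/2$. So we can fix $\mathbf r$ such that

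$$\sum_e(|J_e\cap W_e|-1)^+\;\ge\; m\,\frac{k-1}2\;\ge\;\frac{s(\alpha-5)}{24}\;\ge\;\frac{s\alpha}{84}.\tag{3}$$

*Choice of $\varepsilon$.* Let $\kappa_0$ be the smallest positive value of $\kappa$. For sufficiently small $\varepsilon$, every simple assignment satisfies

$$\kappa_0\varepsilon/2\le p_\kappa(\mathbf z)\le\varepsilon.$$

An assignment with $U_e=e$ takes at least one jump. If it is not simple, then it has probability zero, or takes a second jump, or uses a non-preferred state at a visited point. In each case $p_\kappa(\mathbf z)\le\varepsilon^2$.

Let $R$ be the number of assignments, and let $\mathrm{rank}(\mathbf z)\in\{0,\dots,R-1\}$ be the position of $\mathbf z$ in the lexicographic order. The rank is a sum of terms that each depend on one LV. Hence $\varphi(\mathbf z)=\theta^{-\mathrm{rank}(\mathbf z)}$ is a product function. Choose

$$\theta>2^{s^2+1}\Gamma^2/\kappa_0,$$

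and then decrease $\varepsilon$ until $\varepsilon\le\theta^{-R}$.

*The bound.* Let $\mathcal T$ be as in the theorem. Deleting its nodes of scope $\{X\}$ gives an SPN for its LV marginal, without increasing the size. We may assume $|\mathcal T|\le s^2$, since otherwise there is nothing to prove.

Let $\mathbf z\ne\mathbf z_e$ satisfy $U_e=e$. If $\mathbf z$ is simple, then $p_\kappa(\mathbf z)\le\varepsilon$ and $\varphi(\mathbf z)\le\varphi(\mathbf z_e)/\theta$. Otherwise $p_\kappa(\mathbf z)\le\varepsilon^2$ and $\varphi(\mathbf z)\le\theta^{R-1}\varphi(\mathbf z_e)$. In both cases,

$$\mathcal T(\mathbf z)\varphi(\mathbf z)\;\le\;\frac{\Gamma\varepsilon}{\theta}\,\varphi(\mathbf z_e)\;\le\;\frac{2\Gamma^2}{\kappa_0\theta}\,\mathcal T(\mathbf z_e)\varphi(\mathbf z_e)\;<\;2^{-|\mathcal T|}\,\mathcal T(\mathbf z_e)\varphi(\mathbf z_e).$$

Thus $\mathbf z_e$ dominates the event $U_e=e$. By Lemma 2, all $J_e$ are computed with at most $2|\mathcal T|$ gates. Lemma 1 and (3) give $|\mathcal T|\ge s\alpha/168$. ∎

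### A.7 Proof of Proposition 3

For $\alpha(s,n)\le6$, use the single sum from A.6. Otherwise take the chain from A.6, and give every point sum a third state, leading to the leaf $\lambda_{X=0}$. Mark these third states only. Since all weights are positive, $(x,\mathbf z)$ is in the support of (1) exactly when the path selected by $\mathbf z$ ends at $\lambda_{X=x}$.

Order the assignments lexicographically: first prefer $X=1$, then state $0$ at the launches, and then state $3$ at the points. The first supported assignment $\mathbf y_e$ with $U_e=e$ has $X=1$, and has state $0$ at all other launches. Its unvisited points are therefore those of $I_e$. These all take state $3$, and no visited point can do so. Hence $J(\mathbf y_e)=I_e$.

Given an SPN $\mathcal T$ with this support, take $\varphi=\theta^{-\mathrm{rank}}$. For sufficiently large $\theta$, each $\mathbf y_e$ dominates $U_e=e$. Lemmas 1 and 2 give $2|\mathcal T|\ge mk=\Omega(s\,\alpha(s,n))$. ∎
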